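\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[authoryear]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ba}{\boldsymbol{a}}

\title{The Limits of Equilibrium Learning\\ in Games with Delayed Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $N$ players who repeat an unknown game and observe only their own rewards, each after her own delays. We determine when there exist algorithms and weights for which the weighted ergodic distribution of play converges to the set of coarse correlated equilibria (CCE). The answer depends on the depth of the game, which is the largest number of strongly connected components along a path in its influence graph. Convergence under all finite delays is possible for continuous games exactly at depth one, for convex games exactly at depth at most two, and for finite games at every depth. At larger depths, a family of in-order delay sequences that includes immediate feedback can be handled if and only if a single function eventually bounds all its members. In particular, no algorithms converge to the set of CCE in all three-player convex games under all finite delays, although any known growth rate can be tolerated. Tolerating delays also has a price when they do not occur. With noisy feedback, algorithms that converge at all under delays $t^{q}$, $q>1$, have a worst-case equilibrium gap of $\Omega(T^{-1/(2q^{N-2})})$ under immediate feedback. Finally, we show that one algorithm converges in every continuous game under all finite delays if the weights may depend on the delays, even though the players do not know these weights.
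\end{abstract}

\section{Introduction}

Consider a group of agents that learn to play a game by trial and error. Each agent sees the rewards of her own actions and nothing else, and each reward reaches her some time after she acts. If the delays are small, the agents can run no-regret algorithms, and the empirical distribution of their play approaches the set of coarse correlated equilibria (CCE). If the reward of round $t$ is delayed by $t$ rounds, every algorithm has linear regret against an adversary, and this argument is lost.

\citet{bistritz2022} discovered that convergence can outlast the no-regret property. If the players share a suitably decaying step-size sequence, and the rounds are weighted by the same sequence, then the expected weighted distribution of play approaches the set of CCE for delays as large as $d_t=O(t\log t)$. Their method stops where $\sum_t 1/d_t$ becomes finite, and its step-sizes are tuned to a bound on the growth of the delays. It is natural to ask whether either restriction belongs to the problem itself. Regret lower bounds cannot tell, because the players of a fixed game are not adversaries. They may coordinate, stop learning, or signal to each other through their actions.

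Our first main contribution answers this question for all algorithms. No growth rate is too large if it is known. However, some bound on the growth must be known, already in three-player convex games with noiseless feedback. We also identify exactly which patterns of influence among the players make this knowledge necessary.

The obstacle is the following. Player 1 is almost indifferent among many actions, and she narrows down her choice as she learns. Her moves become tiny, but each of them can reverse the best response of player 2. Player 3 wants to imitate player 2. Since she does not affect his reward, she cannot ask him to wait for her feedback to arrive. We construct a single game in which player 2 has to reverse his action infinitely often and player 3 keeps finding out too late.

Our second main contribution is quantitative. A single learner can adapt to unknown delays at essentially no cost, for example by a doubling trick. Players in a game cannot. To converge at all under polynomial delays, they must be slow even when all feedback is immediate, with a rate exponent that decays exponentially in the number of players. Hence, for every $\varepsilon>0$, no method whose polynomial rate exponent is independent of $N$ survives delays of $t^{1+\varepsilon}$.

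Our third main contribution locates the knowledge that is missing. It is enough that whoever computes the weighted average knows the delays. The players need to know neither a bound on the delays nor the weights.

\subsection{Previous Work}

Single-agent regret bounds that adapt to unknown delays are available for multi-armed bandits \citep{zimmert2020} and for bandit convex optimization \citep{bistritz2022,ryabchenko2026}. For games, \citet{heliou2020} prove convergence to the Nash equilibrium (NE) of a strictly monotone game from bandit feedback when $d_t=o(t^{\alpha})$ for some $\alpha<1$. \citet{fujimoto2025} obtain fast rates with full feedback and a fixed delay. \citet{esposito2026} obtain optimal rates in smooth zero-sum games with gradient feedback and unknown delays. Their gap bound scales with the largest number of outstanding samples divided by $T$, and for player-dependent delays their players communicate which rounds they have received. The closest work to ours is \citet{bistritz2022}, whose model and convergence criterion we adopt. We know of no earlier result that rules out asymptotic convergence to the set of CCE for all algorithms.

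Without delays, the known impossibility theorems for uncoupled dynamics concern the NE and restrict the state or the memory of the dynamics \citep{hart2003,hart2006,babichenko2012}. Payoff-based rules that approach a NE are known for two-player and for generic finite games \citep{foster2006,germano2007}. Our lower bounds concern the much larger set of CCE and do not restrict the algorithms. Their form recalls distributed consensus, which is impossible under full asynchrony with one faulty process and possible under partial synchrony \citep{fischer1985,dwork1988}. In our setting no player fails and no sample is lost.

We borrow several ideas. The hard games combine a hidden minimizer in the style of \citet{nemirovski1983} with a diagonal argument like that of \citet{gold1967}. Signaling through actions is common in multi-player bandits \citep{boursier2019}, and our counters are a version of the synchronizers of \citet{awerbuch1985}. The selection rule for Lipschitz games uses the classical choice of the leftmost point of a closed set. The rule for finite games tests closed hypotheses with finitely many errors, as in \citet{dembo1994}.

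\subsection{Outline}

Section \ref{sec:formulation} defines the problem and states the characterization. Section \ref{sec:hard} proves the lower bounds. Section \ref{sec:protocol} shows how the players can learn the game from delayed bandit feedback, and Section \ref{sec:positive} turns this into convergence results. Section \ref{sec:conclusions} concludes. The longer proofs appear in the appendix.

\section{Problem Formulation}\label{sec:formulation}

Consider players $n\in[N]=\{1,\ldots,N\}$ with a common action set $\A$, a compact subset of a Euclidean space. The reward functions $u_n:\A^N\to[0,1]$ are continuous and unknown. The game is \emph{Lipschitz} if all $u_n$ are Lipschitz continuous. It is \emph{convex} if, in addition, each $u_n$ is concave in $a_n$. It is \emph{finite} if $\A$ is finite.

In round $t$ the players choose a profile $\ba_t$. Player $n$ receives the time-stamped sample $(t,\,u_n(\ba_t)+\zeta_{n,t})$ at the beginning of round $t+d_t^n$, where $1\le d_t^n<\infty$. Given the past and $\ba_t$, the noise $\zeta_{n,t}$ is centered and 1-sub-Gaussian. Feedback is \emph{exact} if the noise is zero, and \emph{Gaussian} if the noise variables are independent standard normals. It is \emph{immediate} if $d_t^n=1$ for all $t$. A delay sequence is \emph{in order} if $t+d_t$ is non-decreasing.

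An algorithm measurably maps a random seed, the round index and the samples received so far to an action. We allow the players to use different algorithms and to share their seed.

\begin{defn}
For a probability measure $\rho$ on $\A^N$, let
\begin{equation}
\Gap_n(\rho)=\max_{a'\in\A}\int\big(u_n(a',\ba_{-n})-u_n(\ba)\big)\,d\rho(\ba),\qquad
\Gap(\rho)=\max\{0,\Gap_1(\rho),\ldots,\Gap_N(\rho)\}.\label{eq:gap}
\end{equation}
A CCE is a measure with zero gap. A (mixed) NE is a product measure with zero gap.
\end{defn}

The integrands in \eqref{eq:gap} form a compact set of continuous functions, so the gap is convex and weakly continuous. By compactness, a sequence of measures converges to the set of CCE if and only if its gap tends to zero.

\begin{defn}
For weights $\eta_t\ge0$ with $\eta_1>0$, the weighted ergodic distribution and its expectation are
\begin{equation}
\rho_T=\frac{\sum_{t=1}^T\eta_t\delta_{\ba_t}}{\sum_{t=1}^T\eta_t},\qquad \bar\rho_T=\E\{\rho_T\}.
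\end{equation}
A class of games is \emph{learnable} under a family $\D$ of delay sequences if there are algorithms and weights such that $\Gap(\bar\rho_T)\to0$ for every game in the class and all $d^1,\ldots,d^N\in\D$.
\end{defn}

Learnability turns out to depend on one property of the games and one property of the delays.

\begin{defn}
The \emph{influence graph} of a game has an edge $i\to n$, for $i\ne n$, if $u_n$ depends on $a_i$. The \emph{ancestors} of $n$ are the players with a directed path to $n$, including $n$. A \emph{component} is a strongly connected component, and it is a \emph{source} if no edge enters it. The \emph{depth} is the largest number of components that a directed path meets.
\end{defn}

\begin{defn}
A family $\D$ is \emph{dominated} if there is a function $D:\mathbb N\to\mathbb N$ such that every $d\in\D$ satisfies $d_t\le D(t)$ for all but finitely many $t$.
\end{defn}

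\subsection{Results and Contribution}

Our main result is the following characterization, which is summarized in Table \ref{tab:main}.

\begin{thm}\label{thm:main}
Let $G$ be a directed graph on $[N]$. Let $\D$ be a family of in-order delay sequences that contains immediate feedback. Among the games with influence graph $G$:
\begin{enumerate}
\item The continuous games on $\A=[-1,1]^2$ are learnable under $\D$ if and only if $G$ has depth one or $\D$ is dominated.
\item The convex games on $\A=[-1,1]^2$ are learnable under $\D$ if and only if $G$ has depth at most two or $\D$ is dominated. The same holds for the Lipschitz games.
\item The finite games on any given action set are learnable under $\D$.
\end{enumerate}
\end{thm}
\begin{proof}
Sufficiency follows from Theorem \ref{thm:shallow} and Theorem \ref{thm:dominated}. Necessity follows from Theorem \ref{thm:impossible}, since a family that is not dominated has, for every function $F$, a member that exceeds $F$ infinitely often.
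\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Depth 1 & Depth 2 & Depth at least 3\\
\hline
Continuous games & every $\D$ & dominated $\D$ only & dominated $\D$ only\\
\hline
Lipschitz or convex games & every $\D$ & every $\D$ & dominated $\D$ only\\
\hline
Finite games & every $\D$ & every $\D$ & every $\D$\\
\hline
\end{tabular}
\caption{\label{tab:main}The delay families under which the set of CCE is learnable (Theorem \ref{thm:main}).}
\end{table}

The negative half holds with exact feedback, a known graph and a single delayed player. The positive half holds almost surely, with equal weights, for every compact action set. It allows noise, and delays that are out of order and depend on the history of play. Its players use private randomness and know neither $N$ nor $G$. Every limit point of their empirical distribution is a mixture of NE, so Theorem \ref{thm:main} also holds for correlated equilibria.

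The condition $\sum_t1/d_t=\infty$ is thus neither necessary nor sufficient. The sequences with $d_t\le2^{2^t}$ form a dominated family. The non-decreasing sequences with $\sum_t1/d_t=\infty$ do not, since such a sequence can repeatedly jump to an arbitrarily large value $M$ and stay there for $M$ rounds.

Two further results complete the picture. Theorem \ref{thm:price} and Proposition \ref{prop:tight} determine the rate that is lost by insuring against polynomial delays along a path. Theorem \ref{thm:weights} shows that every entry of Table \ref{tab:main} becomes positive if the weights may depend on the delays.

\section{Hard Games for Delayed Bandit Feedback}\label{sec:hard}

Fix a graph $G$ on $[N]$, and let $\kappa=2^{-N-3}$ and $R=4/\kappa$. Write the action of player $n$ as $a_n=(y_n,w_n)\in[-1,1]^2$. The hard game is random, and we denote its parameters by $Z$. They are independent uniform signs $\sigma_j,\omega_j$ for $j\ge1$, and an independent sequence of intervals $[-1,1]=I_0\supset I_1\supset\cdots$, where $I_j$ is chosen uniformly among the $R$ equal closed parts of $I_{j-1}$. Define the \emph{mask}
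\begin{equation}
\phi(w)=\sup_{m\ge0}4^{-m}\Big(|w-\bar w_m|-\tfrac12 4^{-m}\Big)_+,\qquad \bar w_m=\sum_{j=1}^m\omega_j4^{-j}.\label{eq:mask}
\end{equation}
It is convex and 1-Lipschitz, takes values in $[0,\frac12]$, and vanishes at $\lim_m\bar w_m$. The game also depends on deterministic positive \emph{scales} $1=\mu_0,\lambda_1,\mu_1,\lambda_2,\mu_2,\ldots$, each at most half of the one before. We use two constructions.

\textbf{Convex construction.} If $G$ has depth at least three, relabel the players so that $G$ has a path $1\to2\to\cdots\to L$, where $2$ is not an ancestor of $1$ and $L$ is not an ancestor of $2$. We call $b=2$ the \emph{leader}. Let $v_1(\ba)=-f(a_1)$ and $v_2(\ba)=y_2\,g(a_1)$, where
\begin{equation}
f(y,w)=\max\Big\{\phi(w),\ \sup_{j\ge1}\mu_j\dist(y,I_j)\Big\},\qquad
g(y,w)=\sum_{j\ge1}2^{-j}\sigma_j\big(\lambda_j\dist(y,I_j)-\phi(w)\big)_+.\label{eq:fg}
\end{equation}
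Once player 1 has found $I_{k-1}$, the first $k-1$ terms of $g$ vanish. Until she finds $I_k$, the $k$-th term pushes the leader toward $\sigma_k$. With Gaussian feedback we use this construction with $\phi\equiv0$, because the noise does the work of the mask.

\textbf{Continuous construction.} If $G$ has depth at least two, relabel the players so that $1\to2$ is an edge and $2$ is not an ancestor of $1$. Let $L=2$, let the leader be $b=1$, and let
\begin{equation}
v_1(\ba)=\sup_{j\ge1}\chi_j(w_1)\Big(1-4^{-j}\big(1+|y_1-\sigma_j|\big)\Big),\qquad \chi_j(w)=\min\Big\{1,\Big(2-\frac{\phi(w)}{\lambda_j}\Big)_+\Big\}.\label{eq:cont}
\end{equation}
A term with $j>k$ is non-zero only where $\chi_k=1$. Hence the maximum of the first $k$ terms is within $3\cdot4^{-k}$ of $v_1$, and $v_1$ is continuous.

In both constructions, the \emph{followers} $n=b+1,\ldots,L$ have $v_n(\ba)=-|y_n-y_{n-1}|$, and the remaining players have $v_n=0$. The game $\Gamma$ has the rewards
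\begin{equation}
u_n(\ba)=\frac12+\frac1{4N}\Big(v_n(\ba)+\sum_{i:\,i\to n}w_i\Big)\in[0,1].
\end{equation}
The sum makes the influence graph exactly $G$, and it does not affect the gain from any deviation. In the convex construction, $u_n$ is concave in $a_n$ and 1-Lipschitz in the $\ell_1$ norm.

For $\beta>0$, let $\Gamma^\beta$ be the game obtained by deleting from \eqref{eq:fg} or \eqref{eq:cont} every term whose scale is at most $\beta$ (an empty supremum is zero). It belongs to the same class as $\Gamma$ and has the same graph. The \emph{stage game} $\Gamma_k=\Gamma^{\mu_k}$ depends only on the scales $\lambda_1,\mu_1,\ldots,\mu_{k-1},\lambda_k$.

Throughout this section, $\bar\rho_T$ is the expected distribution for a given $Z$, and $\E$ also averages over $Z$. For a horizon $T$, we let $\tau\in[T]$ be an independent round drawn with probability proportional to $\eta_\tau$. We count the noise of the players $n\ge3$ as part of the seed.

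The first lemma shows that small terms stay invisible for a long time.

\begin{lem}\label{lem:hide}
For each $s\ge1$ there is a number $\beta(s)>0$, depending only on $s$, $N$ and the type of feedback, with the following property. For all algorithms, delays and scales, and every $\beta\le\beta(s)$, the joint laws of $Z$, the seed, and the actions and samples of rounds $1,\ldots,s$ under $\Gamma$ and under $\Gamma^\beta$ are within total variation distance $\kappa$. With exact feedback $\beta(s)$ is rational. With Gaussian feedback $\beta(s)=\kappa/\sqrt s$.
\end{lem}
\begin{proof}
See Appendix.
\end{proof}

The second lemma shows that a small gap in the stage game forces the leader to play $\sigma_k$.

\begin{lem}\label{lem:force}
Let $B_k=12N(2R)^k/\mu_{k-1}$. In the game $\Gamma_k$, for all algorithms, weights and horizons,
\begin{equation}
\E\{|y_{b,\tau}-\sigma_k|\}\le\kappa+\frac{B_k}{\lambda_k}\E\{\Gap(\bar\rho_T)\}.
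\end{equation}
\end{lem}
\begin{proof}
See Appendix.
\end{proof}

Both of our lower bounds follow from the next lemma.

\begin{lem}\label{lem:chain}
Fix algorithms, weights, and delays under which all ancestors of the leader have immediate feedback. Suppose that the scales, integers $s_k\ge1$ and horizons $T_k\to\infty$ satisfy, for every $k$:
\begin{enumerate}
\item $\lambda_k\le\beta(s_k)$ and $\mu_k\le\beta(T_k)$.
\item If all players have immediate feedback, then $\E\{\Gap(\bar\rho_{T_k})\}\le\kappa\lambda_k/B_k$ in the game $\Gamma_k$.
\item The actions of player $L$ up to round $T_k$ are a function of the seed and of the actions and samples of rounds $1,\ldots,s_k$. This function is the same in $\Gamma$ and in $\Gamma^{\lambda_k}$.
\end{enumerate}
Then, for some value of $Z$, the game $\Gamma$ has $\limsup_{T}\Gap(\bar\rho_T)\ge 2^{-N}/(4N)$ under the given delays.
\end{lem}
\begin{proof}
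Consider $\Gamma$ at horizon $T_k$. Let $\Delta_n=\E\{|y_{n,\tau}-\sigma_k|\}$ and $\varepsilon=4N\,\E\{\Gap(\bar\rho_{T_k})\}$.

The play of the leader's ancestors does not depend on the delays of the other players. Hence condition 2 and Lemma \ref{lem:force} give $\E\{|y_{b,\tau}-\sigma_k|\}\le2\kappa$ in $\Gamma_k$ under the given delays. Since $|y_{b,\tau}-\sigma_k|\in[0,2]$, Lemma \ref{lem:hide} with $s=T_k$ and $\beta=\mu_k$ gives $\Delta_b\le4\kappa$.

The sign $\sigma_k$ does not appear in $\Gamma^{\lambda_k}$, so in that game $\E\{|y_{L,\tau}-\sigma_k|\}=1$. Condition 3 and Lemma \ref{lem:hide} with $s=s_k$ and $\beta=\lambda_k$ give $\Delta_L\ge1-2\kappa$.

For each follower $n$,
\begin{equation}
\Delta_n\le\Delta_{n-1}+\E\{|y_{n,\tau}-y_{n-1,\tau}|\}\underset{(a)}{\le}2\Delta_{n-1}+\varepsilon,
\end{equation}
where (a) holds because she can deviate to $y_n=\sigma_k$, which is a fixed action once $Z$ is given. Therefore
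\begin{equation}
\tfrac34\le\Delta_L\le2^{N-1}(4\kappa+\varepsilon)=\tfrac14+2^{N-1}\varepsilon,
\end{equation}
so $\E\{\Gap(\bar\rho_{T_k})\}\ge2^{-N}/(4N)$ for every $k$. The gap is bounded, so the reverse Fatou lemma gives $\E\{\limsup_k\Gap(\bar\rho_{T_k})\}\ge2^{-N}/(4N)$.
\end{proof}

\subsection{Delays without a Known Bound}

The following theorem shows that every choice of algorithms and weights has a growth rate that it cannot tolerate, even if that rate is reached only on a sparse set of rounds.

\begin{thm}\label{thm:impossible}
Let $\mathcal G$ be the class of continuous games on $[-1,1]^2$ with a given graph of depth at least two, or the class of convex games on $[-1,1]^2$ with a given graph of depth at least three. Let feedback be exact. Fix algorithms and weights such that $\Gap(\bar\rho_T)\to0$ in every game of $\mathcal G$ under immediate feedback. Then there is a function $F$ with the following property. If player $L$ has in-order delays with $d_t\ge F(t)$ infinitely often, and all other players have immediate feedback, then some game in $\mathcal G$ has
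\begin{equation}
\limsup_{T\to\infty}\Gap(\bar\rho_T)\ge\frac{2^{-N}}{4N}.
\end{equation}
\end{thm}
\begin{proof}
Let $P=(\mu_0,\lambda_1,\ldots,\mu_{k-1})$ be an initial segment of rational scales and let $s\ge1$. Setting $\lambda_k=\min\{\beta(s),\mu_{k-1}/2\}$ defines a stage game $\Gamma_k$, which lies in $\mathcal G$ for every $Z$. By bounded convergence, $\E\{\Gap(\bar\rho_T)\}\to0$ in this game under immediate feedback. Hence there is a horizon $F_P(s)\ge s$ at which condition 2 of Lemma \ref{lem:chain} holds. There are countably many segments $P_1,P_2,\ldots$, and we let $F(s)=\max_{i\le s}F_{P_i}(s)$.

Now let $d$ be as in the statement. For every $P$, there are infinitely many $s$ with $d_s\ge F_P(s)$. We choose the scales inductively. Given the segment $P$ that ends with $\mu_{k-1}$, pick $s_k\ge k$ with $d_{s_k}\ge F_P(s_k)$ and set
\begin{equation}
\lambda_k=\min\{\beta(s_k),\mu_{k-1}/2\},\qquad T_k=F_P(s_k),\qquad \mu_k=\min\{\beta(T_k),\lambda_k/2\}.
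\end{equation}
Conditions 1 and 2 hold by construction. Every $t\ge s_k$ has $t+d_t\ge s_k+d_{s_k}>T_k$, which gives condition 3. Since $L$ is not an ancestor of the leader, Lemma \ref{lem:chain} applies.
\end{proof}

\subsection{The Price of Tolerating Delays}

The function $F$ depends on the algorithms. We now show that fast algorithms already fail under moderate, explicit delays. In this subsection $N\ge3$, feedback is Gaussian, and $\mathcal G_N$ is the class of convex games on $[-1,1]^2$ with 1-Lipschitz rewards whose graph is the path $1\to2\to\cdots\to N$. For given algorithms and weights, let $\varepsilon^*(T)$ be the supremum of $\Gap(\bar\rho_T)$ over $\mathcal G_N$ when \textbf{all feedback is immediate}.

\begin{thm}\label{thm:price}
Let $d$ be a delay sequence, let $S(T)=\max(\{0\}\cup\{t\mid t+d_t\le T\})$, and let $S^{(j)}$ be the $j$-fold composition of $S$. Suppose that $\Gap(\bar\rho_T)\to0$ in every game of $\mathcal G_N$ when players $1,2$ have immediate feedback and players $3,\ldots,N$ have delays $d$. Then
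\begin{equation}
\liminf_{T\to\infty}\ \varepsilon^*(T)\sqrt{S^{(N-2)}(T)}>0.
\end{equation}
In particular, if $d_t=\lceil t^q\rceil$ for some $q>1$, then $\varepsilon^*(T)=\Omega\big(T^{-1/(2q^{N-2})}\big)$.
\end{thm}
\begin{proof}
Suppose that the limit inferior is zero, and use the convex construction with $L=N$. Note that $S(T)\to\infty$ and that $B_k$ does not depend on $\lambda_k$. Given $\mu_{k-1}$, we can therefore choose $T_k\ge k$ such that $s_k=S^{(N-2)}(T_k)$ and $\lambda_k=\kappa/\sqrt{s_k}$ satisfy
\begin{equation}
\lambda_k\le\frac{\mu_{k-1}}2,\qquad \varepsilon^*(T_k)\le\frac{\kappa^2}{B_k\sqrt{s_k}}=\frac{\kappa\lambda_k}{B_k}.
\end{equation}
Set $\mu_k=\min\{\beta(T_k),\lambda_k/2\}$. Then conditions 1 and 2 of Lemma \ref{lem:chain} hold.

For $n\ge3$, the actions of player $n$ up to any round $t$ are determined by the seed, which includes her noise, and by the actions of player $n-1$ up to round $S(t)$. This dependence involves only her algorithm and $u_n$, which are the same in $\Gamma$ and $\Gamma^{\lambda_k}$. Applying this $N-2$ times gives condition 3, so Lemma \ref{lem:chain} contradicts the assumed convergence. The last claim follows from $S(T)\le T^{1/q}$.
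\end{proof}

Theorem \ref{thm:price} assumes no rate under delays. Thus any algorithms with $\varepsilon^*(T)=O(T^{-\alpha})$ fail to converge at all under the delays $\lceil t^q\rceil$ once $q^{N-2}>1/(2\alpha)$. The next proposition shows that the exponent in the theorem cannot be improved.

\begin{prop}\label{prop:tight}
Let $d_t=\lceil t^q\rceil$ with $q>1$, and let $0<\alpha<1/(2q^{N-2})$. There are algorithms that, with equal weights, satisfy the hypothesis of Theorem \ref{thm:price} and have $\varepsilon^*(T)=O(T^{-\alpha})$.
\end{prop}
\begin{proof}
See Appendix.
\end{proof}

\section{Learning the Game from Delayed Bandit Feedback}\label{sec:protocol}

All our remaining results use Algorithm \ref{alg:main}. Each player estimates her reward function and relays what she knows to the players she influences. Fix a sequence $e_1,e_2,\ldots$ that is dense in $\A$, with repetitions allowed.

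Time is divided into epochs, and $t_k$ denotes the last round of epoch $k$. In epoch $k$, player $n$ takes the \emph{name} $\nu_{n,k}=\lceil k\xi_n\rceil\in[k]$, where $\xi_n$ is a private uniform variable in $(0,1]$. The epoch consists of \emph{probes} followed by a \emph{play phase}. A probe is a block of $\ell_k$ rounds in which every player repeats one action. Its \emph{result} for a player is the average of her samples, clipped to $[0,1]$ and rounded to the nearest multiple of $2^{-k}$.

There is one \emph{table probe} for each $z\in[k]^k$, and we denote its result by $U_{n,k}(z)$. Let $z^{\nu}$ be $z$ with coordinate $\nu$ replaced by 1. Player $n$ \emph{hears} a name $\nu\ne\nu_{n,k}$ if
\begin{equation}
|U_{n,k}(z)-U_{n,k}(z^{\nu})|>4\cdot2^{-k}\quad\text{for some }z.\label{eq:hear}
\end{equation}
Let $Q_{n,k}$ be the set of names that she hears. Her \emph{record of index $k$} is $(k,\nu_{n,k},c_{n,k},Q_{n,k},U_{n,k})$, where $c_{n,k}\in\{0,\ldots,k\}$ is a counter.

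Each player keeps a \emph{store} of records. There is a finite number $M_k$ of possible records with index below $k$, and her \emph{message} in epoch $k$ is the $M_k$-bit indicator vector of her store. It is sent in \emph{message probes} $(z,\nu,j)$. To decode the message of a name $\nu$ that she hears, player $n$ takes the first $z$ that satisfies \eqref{eq:hear}. She reads bit $j$ as 1 if and only if the result of probe $(z,\nu,j)$ is within $2\cdot2^{-k}$ of $U_{n,k}(z)$.

Epoch $k$ has $J_k=k^k(1+kM_k)$ probes. We choose $\ell_k$ such that $2J_k\exp(-\ell_k4^{-k}/8)\le2^{-k}$. The length of the play phase is $k$ times the sum of $J_{k+1}\ell_{k+1}$ and the number of rounds before the phase. Hence the probe rounds have density zero, $t_{k+1}\ge2t_k$, and the play phase of epoch $k$ fills at least a fraction $k/(k+1)$ of the first $t_k$ rounds.

An index $h$ is \emph{complete} for a player if she holds her own record of index $h$, the records of index $h$ that she holds have distinct names, and every name heard in them is one of these names. These records define an \emph{estimated game}, whose players are the names and whose graph is given by the sets $Q$. The estimated reward of a name $\nu$ with record $(h,\nu,c,Q,U)$ at a profile $\ba$ is $U(z)$. Here, for $i\in Q\cup\{\nu\}$, $z_i$ is the first index of a point nearest to $a_i$ among $e_1,\ldots,e_h$, and all other $z_i$ equal 1. A \emph{selection rule} computes from this game a mixed action $x_n^h$ for player $n$. A \emph{schedule} $h_n(t)$ specifies which index she uses in round $t$.

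\begin{algorithm}[t]
\caption{\label{alg:main}Probe, relay and play (player $n$)}
\textbf{Initialization:} Draw $\xi_n$. Start with an empty store and $c_{n,0}=0$.

\textbf{For $k=1,2,\ldots$ do}
\begin{enumerate}
\item In increasing order, process each unprocessed epoch $h<k$ for which all samples of epochs $1,\ldots,h$ have arrived. Add to the store your record of index $h$ and all records in the messages decoded from epoch $h$.
\item Let $H_{n,k}$ be the largest complete index. If it exists, and every member of your component in the estimated game of this index has a recorded counter of at least $c_{n,k-1}$, set $c_{n,k}=c_{n,k-1}+1$. Otherwise set $c_{n,k}=c_{n,k-1}$.
\item For each $z\in[k]^k$, run a table probe with the action $e_{z_i}$, where $i=\nu_{n,k}$.
\item For each $(z,\nu,j)\in[k]^k\times[k]\times[M_k]$, run a message probe. Use $e_1$ if $\nu=\nu_{n,k}$ and bit $j$ of your message is 0. Otherwise act as in table probe $z$.
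\item In each round $t$ of the play phase, draw an action from $x_n^{h}$ with $h=h_n(t)$. If this index is not complete, play $e_1$.
\end{enumerate}
\textbf{End}
\end{algorithm}

Early epochs may produce false records, and the players never know when this has stopped. The next lemma shows that the damage is confined to finitely many indices.

\begin{lem}\label{lem:relay}
For all finite delays, there is almost surely a $k_0$ such that:
\begin{enumerate}
\item For $h\ge k_0$, the names are distinct and ordered like the $\xi_n$, the set $Q_{n,h}$ consists of the names of the players that influence $n$, and every entry of $U_{n,h}$ is within $2^{-h}$ of the true reward.
\item For $h\ge k_0$, the only records of index $h$ that player $n$ ever holds are those of her ancestors. The index is complete exactly when she holds them all, and then every index in $[k_0,h]$ is complete for her.
\item Let $\psi(k)>k$ be such that, for all large $k$, all samples of epochs $1,\ldots,k$ have arrived by the start of epoch $\psi(k)$. Then every large $h$ is complete for all players from epoch $\psi^{(N)}(h)$ on.
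\end{enumerate}
\end{lem}
\begin{proof}
See Appendix.
\end{proof}

Write $x^h$ for the product of $x_1^h,\ldots,x_N^h$. The three rows of Table \ref{tab:main} differ in which players can make $x_n^h$ converge.

\begin{lem}\label{lem:select}
There is a selection rule for continuous games such that $\Gap(x^h)\to0$ almost surely. For Lipschitz games there is such a rule for which, in addition, $x_n^h$ converges weakly for every player $n$ in a source component. For finite games there is such a rule for which $x_n^h$ converges for every $n$.
\end{lem}
\begin{proof}
See Appendix.
\end{proof}

\section{Convergence under Arbitrarily Large Delays}\label{sec:positive}

It remains to choose the schedule. Different indices may select distant equilibria, so the players cannot simply use the latest index that they hold.

Let $p_t$ be the product of the mixed actions of round $t$, and let $\hat\rho_T=\frac1T\sum_{t\le T}\delta_{\ba_t}$. The martingale law of large numbers, applied to finite nets of the integrands in \eqref{eq:gap}, and the convexity of the gap give
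\begin{equation}
\Gap(\hat\rho_T)\le\frac1T\sum_{t=1}^T\Gap(p_t)+o(1)\quad\text{almost surely.}\label{eq:lln}
\end{equation}
In the next two theorems we show that $\Gap(p_t)\to0$ along a set of rounds of density one. Then \eqref{eq:lln} gives $\Gap(\hat\rho_T)\to0$, and convexity and bounded convergence give $\Gap(\E\{\hat\rho_T\})\to0$. Since the $p_t$ are product measures, every limit point of $\hat\rho_T$ is a mixture of NE.

\subsection{Games of Small Depth}

The players of one component can wait for each other. They use their counters to move from one index to the next in many small steps, so that being one step apart is harmless.

\begin{thm}\label{thm:shallow}
Let the game be continuous of depth one, Lipschitz of depth at most two, or finite. Let all players run Algorithm \ref{alg:main} with the corresponding rule of Lemma \ref{lem:select} and, in epoch $k$, the schedule
\begin{equation}
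h_n(t)=\Big\lfloor\sqrt{c_{n,k}}+\frac{t\bmod k}{k}\Big\rfloor.\label{eq:fade}
\end{equation}
Then $\Gap(\hat\rho_T)\to0$ almost surely, for all finite delays.
\end{thm}
\begin{proof}
Since the delays are finite, a function $\psi$ as in Lemma \ref{lem:relay} exists on every sample path. Hence $H_{n,k}$ is eventually non-decreasing and tends to infinity. For large $k$, step 2 therefore uses the true component $C$ of player $n$ and the true counters $c_{i,H_{n,k}}$.

All counters in $C$ tend to infinity. Otherwise, a player whose counter has the smallest limit would eventually see only counters at least as large as hers, and would increase it again. Each sufficiently late increase by player $n$ leaves her with
\begin{equation}
c_{n,k}\le1+\min_{i\in C}c_{i,H_{n,k}},\label{eq:counter}
\end{equation}
and this inequality persists between increases because its right side is non-decreasing. Since $c_{i,H_{n,k}}\le c_{i,k}$, the counters in $C$ eventually differ by at most one. Since $c_{i,H_{n,k}}\le H_{n,k}$, we also have $k_0\le h_n(t)\le\sqrt{c_{n,k}}+1\le H_{n,k}$ for large $k$. Thus the scheduled index is complete.

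In any $k$ consecutive rounds of the play phase, counters $c$ and $c+1$ give different values in \eqref{eq:fade} at most $k(\sqrt{c+1}-\sqrt c)+1$ times, which is $o(k)$ as $c,k\to\infty$. Hence, outside a set of rounds of density zero, all members of each component use one index, and all the indices in use tend to infinity.

Consider such a round and a player $n$ whose component uses index $h$. The value $\Gap_n(p_t)$ depends only on the mixed actions of $n$ and of the players that influence her. Those in her component play $x_i^h$. Any other such player $i$ plays $x_i^{h'}$ for some large $h'$. At depth one there is no such player, and at depth two she belongs to a source component. In all three cases, Lemma \ref{lem:select} therefore shows that $x_i^{h'}$ and $x_i^h$ approach the same limit. Since $\Gap_n$ is uniformly continuous on the compact set of mixed profiles, $\Gap_n(p_t)\le\Gap(x^h)+o(1)\to0$.
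\end{proof}

\subsection{Dominated Delays}

With a known bound, all players can switch indices together, whatever the graph.

\begin{thm}\label{thm:dominated}
For every function $D$ there is a schedule such that, in every continuous game, Algorithm \ref{alg:main} has $\Gap(\hat\rho_T)\to0$ almost surely whenever $d_t^n\le D(t)$ for all $n$ and all large $t$.
\end{thm}
\begin{proof}
We may assume that $D$ is non-decreasing. Let $\psi(k)$ be the first epoch that starts after round $t_k+D(t_k)$. It satisfies the condition in part 3 of Lemma \ref{lem:relay}. In epoch $k$, let every player use the largest index $h(k)$ with $\psi^{(h(k))}(h(k))\le k$, or index 1 if there is none. Then $h(k)\to\infty$, so eventually $h(k)\ge N$ and this index is complete for all players. From then on $p_t=x^{h(k)}$ throughout the play phase, and Lemma \ref{lem:select} concludes the proof.
\end{proof}

\subsection{Weights that Depend on the Delays}

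Finally, the players can return to every index infinitely often and leave it to the weights to pick the right visits.

\begin{thm}\label{thm:weights}
There is one schedule for Algorithm \ref{alg:main} with the following property. For every $N$ and all finite delay sequences $d^1,\ldots,d^N$, there are positive non-increasing weights with $\sum_t\eta_t=\infty$ such that $\Gap(\rho_T)\to0$ almost surely in every continuous game. The weights depend only on the delay sequences.
\end{thm}
\begin{proof}
In epoch $k$ let every player use index $h(k)$, where $h(\cdot)$ is a fixed sequence that takes every positive integer value infinitely often. Given the delays, let $\psi(k)>k$ be the first epoch by whose start all samples of epochs $1,\ldots,k$ have arrived. Choose $k_1<k_2<\cdots$ with $h(k_j)=j$ and $k_j\ge\psi^{(N)}(j)$, and let $T_j=t_{k_j}$. For large $j$, the players use $x^j$ throughout the play phase of epoch $k_j$. This phase fills all but a vanishing fraction of the first $T_j$ rounds, so \eqref{eq:lln} gives $\Gap(\hat\rho_{T_j})\to0$.

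Let $\eta_t=\sum_{j:\,T_j\ge t}1/T_j$. Then
\begin{equation}
\sum_{t=1}^T\eta_t\delta_{\ba_t}=\sum_{j:\,T_j\le T}\hat\rho_{T_j}+\Big(\sum_{j:\,T_j>T}\frac T{T_j}\Big)\hat\rho_T.
\end{equation}
The first sum has a growing number of terms. The last coefficient is at most 2 because $T_{j+1}\ge2T_j$. The claim follows from the convexity of the gap.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We characterized when the set of CCE can be learned from delayed bandit feedback. Large delays of a known growth rate never prevent convergence. Delays without a known bound prevent it exactly when some player may have to keep changing her action while a player she influences has no way to reply. This first happens at depth two for continuous games and at depth three for convex games, and it does not happen for finite games. In the hard cases, the weights of \citet{bistritz2022} cannot be fixed independently of the delays, whatever the algorithms. It suffices, however, to choose them from the arrival times.

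Algorithm \ref{alg:main} is meant to show what is possible. Its epochs are extremely long, it assumes that all players follow it, and it has no regret guarantee against an adversary. It remains open whether a simple gradient-based method attains the positive half of Theorem \ref{thm:main}. We also determined the price of tolerating delays only for a path whose first two players have immediate feedback. For other graphs and delay profiles the price may be higher.

\newpage
\appendix

\section{Proof of Lemma \ref{lem:hide}: Small Terms Are Invisible}

\subsection{Exact Feedback}

Let $W_m=\{w\mid|w-\bar w_m|<4^{-m}\}$. Given $\omega_1,\ldots,\omega_m$, the two possible intervals $W_{m+1}$ are disjoint and lie in $W_m$. Let $w\notin W_m$. Then the $m$-th term of \eqref{eq:mask} is at least $\frac124^{-m}|w-\bar w_m|$, while each later term is at most
\begin{equation}
4^{-m-1}\Big(|w-\bar w_m|+\tfrac134^{-m}\Big)\le\tfrac134^{-m}|w-\bar w_m|.
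\end{equation}
Hence, outside $W_m$, the value $\phi(w)$ depends only on $\omega_1,\ldots,\omega_m$, and it is at least $\frac1216^{-m}$.

Let $j=\lceil\log_2(s/\kappa)\rceil$ and $\beta(s)=\frac1416^{-sj}$. Condition on the seed, the signs $\sigma_i$ and the intervals $I_i$. Let $E_t$ be the event that $w_{1,1},\ldots,w_{1,t}\notin W_{tj}$ in the game $\Gamma$, so $E_0$ is certain. The rewards involve the signs $\omega_i$ only through $\phi(w_1)$. Therefore $E_t$ is determined by $\omega_1,\ldots,\omega_{tj}$, and on $E_t$ so is $w_{1,t+1}$. Given these signs, $W_{(t+1)j}$ is uniform among $2^j$ disjoint subintervals of $W_{tj}$. Hence $\mathbb P(E_t\setminus E_{t+1})\le2^{-j}$ and $\mathbb P(E_s)\ge1-s2^{-j}\ge1-\kappa$.

On $E_s$ we have $\phi(w_{1,t})\ge2\beta$ for all $t\le s$. All distances in \eqref{eq:fg} are at most 2, so at these actions a term of scale at most $\beta$ has no effect on \eqref{eq:fg} or \eqref{eq:cont}. If we run $\Gamma$ and $\Gamma^\beta$ with the same $Z$ and the same seed, their first $s$ rounds therefore coincide on $E_s$.

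\subsection{Gaussian Feedback}

Deleting the terms of scale at most $\beta$ changes $f$ and $g$ by at most $2\beta$. It therefore changes $u_1$ and $u_2$ by at most $\beta$, and it leaves the other rewards unchanged. Conditioned on $Z$ and the seed, the chain rule bounds the Kullback--Leibler divergence between the two laws by $s\cdot2\cdot\beta^2/2$. By Pinsker's inequality, the total variation distance is at most $\beta\sqrt s\le\kappa$.

\section{Proof of Lemma \ref{lem:force}: The Leader Follows the Current Sign}

Let $\varepsilon=4N\,\E\{\Gap(\bar\rho_T)\}$. It bounds the expected gain in $v_n$ from any deviation that depends only on $Z$. All functions below are those of the stage game $\Gamma_k$.

\subsection{Convex Construction}

The minimum of $f$ is zero, so $\E\{f(a_{1,\tau})\}\le\varepsilon$. For every $(y,w)$,
\begin{equation}
\big|g(y,w)-2^{-k}\sigma_k\lambda_k\dist(y,I_k)\big|\le\sum_{j<k}2^{-j}\dist(y,I_j)+2^{-k}\phi(w)\underset{(a)}{\le}\frac{f(y,w)}{\mu_{k-1}},\label{eq:rest}
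\end{equation}
where (a) uses $f\ge\phi$ and $f\ge\mu_{k-1}\dist(y,I_j)$ for $j<k$. Let $r=\dist(y_{1,\tau},I_k)$ and $X=|y_{2,\tau}-\sigma_k|=\sigma_k(\sigma_k-y_{2,\tau})$. Then
\begin{equation}
\varepsilon\underset{(a)}{\ge}\E\{(\sigma_k-y_{2,\tau})g(a_{1,\tau})\}\underset{(b)}{\ge}2^{-k}\lambda_k\E\{Xr\}-\frac{2\varepsilon}{\mu_{k-1}},
\end{equation}
where (a) considers the deviation $y_2=\sigma_k$ and (b) uses \eqref{eq:rest}. Hence $\E\{Xr\}\le3\cdot2^k\varepsilon/(\lambda_k\mu_{k-1})$.

In $\Gamma_k$ the interval $I_k$ appears only in $u_2$, and player 2 is not an ancestor of player 1. Therefore, given $I_{k-1}$ and $y_{1,\tau}$, the interval $I_k$ is still uniform among the $R$ parts of $I_{k-1}$. These parts have length $2R^{-k}$, so a point is at distance less than $R^{-k}$ from at most two of them. Thus $\mathbb P(r<R^{-k})\le2/R$, and
\begin{equation}
\E\{X\}\le2\,\mathbb P(r<R^{-k})+R^k\E\{Xr\}\le\kappa+\frac{3(2R)^k}{\lambda_k\mu_{k-1}}\,\varepsilon,
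\end{equation}
which is the claim.

\subsection{Continuous Construction}

The maximum of $v_1$ is $1-4^{-k}$, attained where $y_1=\sigma_k$ and $\phi(w_1)=0$. The terms of \eqref{eq:cont} with $j<k$ are at most $1-4\cdot4^{-k}$. Hence every term is at most $1-4^{-k}-4^{-k}|y_1-\sigma_k|$. The deviation to a maximizer gives $\E\{|y_{1,\tau}-\sigma_k|\}\le4^k\varepsilon$, which suffices since $4N\cdot4^k\le B_k/\lambda_k$.

\section{Proof of Proposition \ref{prop:tight}: A Matching Rate}

We use \citet[Theorem 1]{fokkema2024}. For $m$ convex losses with values in $[0,1]$ that are fixed in advance and observed with sub-Gaussian noise, their algorithm has regret $\sqrt m\,\mathrm{polylog}(m,1/\delta)$ in fixed dimension, with probability $1-\delta$. Its expected regret is thus $\tilde O(\sqrt m)$. The same bound holds for each initial segment of a run, by padding with zero losses. On a path no player affects her predecessor, so the bound applies to every player who runs this algorithm with independent randomness.

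Choose $\bar q>q$ and $\gamma$ with $2\alpha<\gamma<\bar q^{-(N-2)}$. For $3\le n\le N+1$, let $t_{j,n}=2^{j\bar q^{\,n-N-1}}$, so that $t_{j,n+1}=t_{j,n}^{\bar q}$ and $t_{j,N+1}=2^j$. The players prepare a \emph{plan} $j$ in the following blocks of rounds.
\begin{enumerate}
\item At nominal time $t_{j,3}$, players 1 and 2 run fresh copies of the no-regret algorithm for $m_j=\lceil2^{\gamma j}\rceil$ rounds. Their plan $j$ is to replay one of these rounds, drawn uniformly and afresh each time from the shared seed.
\item For $n=3,\ldots,N$, a rehearsal of $j^4$ rounds has nominal time $t_{j,n}$. Players $1,\ldots,n-1$ follow plan $j$, while player $n$ tries each point of a uniform $j\times j$ grid $j^2$ times. Her plan $j$ is the point with the best average sample.
\end{enumerate}
Each block starts at its nominal time or as soon as the earlier blocks have ended, and ties favor blocks of the first kind. The blocks with nominal time at most $t$ have total length $O(t^{\gamma\bar q^{N-2}}+\log^5t)=o(t)$. Hence, for large $j$, a block with nominal time $t_{j,n}$ ends by round $2t_{j,n}$, and its samples arrive before round $t_{j,n+1}$. So all but finitely many plans are ready when they are needed. In the rounds $2^j\le t<2^{j+1}$ that lie outside the blocks, all players follow plan $j$. Actions that we have not specified are arbitrary.

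Up to round $T$, the expected regret of player 1 or 2 against a fixed action is $\tilde O(\sqrt T)$ in the no-regret runs and $O(\log^5T)$ in the rehearsals. In the remaining rounds it is
\begin{equation}
\sum_{j\le\log_2T}2^j\,\tilde O\big(m_j^{-1/2}\big)=\tilde O\big(T^{1-\gamma/2}\big).
\end{equation}
Thus $\Gap_n(\bar\rho_T)\le O(T^{-\alpha})$ for $n=1,2$, whatever the other players do.

Under the delays $d$, the predecessor of a player $n\ge3$ follows the same plan in her rehearsal and afterwards. By Lipschitz continuity and a union bound over the grid, her plan $j$ is a best response up to an expected error of $O(\sqrt{\log j}/j)$. The blocks have density zero, so $\Gap(\bar\rho_T)\to0$.

Finally, $d_2>1$, so a player $n\ge3$ knows by round 3 whether her feedback is immediate. If it is, she ignores the plans and runs the no-regret algorithm with doubling horizons. This gives $\Gap_n(\bar\rho_T)\le\tilde O(T^{-1/2})$, and therefore $\varepsilon^*(T)=O(T^{-\alpha})$.

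\section{Proof of Lemma \ref{lem:relay}: Correctness of the Relay}

For each player and each probe of epoch $k$, the average noise exceeds $2^{-k-1}$ in absolute value with probability at most $2\exp(-\ell_k4^{-k}/8)$. By the choice of $\ell_k$ and the Borel--Cantelli lemma, almost surely all results of all late epochs are within $2^{-k}$ of the true rewards. The $\xi_n$ are almost surely distinct, so late names are distinct and ordered like them.

Consider such an epoch. If no player that influences $n$ has the name $\nu$, then the left side of \eqref{eq:hear} is at most $2\cdot2^{-k}$, so $\nu$ is not heard. If $i$ influences $n$, then $u_n(\ba)\ne u_n(e_1,\ba_{-i})$ for some $\ba$. By continuity we can take all coordinates of $\ba$ from the dense sequence. This fixed difference eventually exceeds $6\cdot2^{-k}$, so the name of $i$ is heard. This proves part 1, where we take $k_0$ large enough for all the above to hold.

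Messages of epochs $k\ge k_0$ are decoded correctly. If the bit is 1, the message probe repeats table probe $z$, so the two results differ by at most $2\cdot2^{-k}$. If the bit is 0, it repeats table probe $z^\nu$, and by \eqref{eq:hear} its result differs from $U_{n,k}(z)$ by more than $2\cdot2^{-k}$.

A record of index $h\ge k_0$ enters a store in one of two ways. Either it is the player's own record, or it is decoded from an epoch $k>h$, in which case the whole store of a player that influences her is copied correctly. By induction on time, it is the true record of one of her ancestors. Own records are created in order, so the same induction shows that a store with the index-$h$ record of player $i$ also has her records of all indices in $[k_0,h]$. By part 1, an index $h\ge k_0$ is complete exactly when the records of all ancestors are present. This proves part 2.

For large $h$, every player holds her own record of index $h$ in epoch $\psi(h)$. If player $i$ holds a record in a late epoch $k$, then every player that she influences holds it in epoch $\psi(k)$. Each ancestor of $n$ reaches $n$ by a path of at most $N-1$ edges, which proves part 3.

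\section{Proof of Lemma \ref{lem:select}: Selecting Equilibria}

Let $h\ge k_0$, and order the players by their names. This order does not depend on $h$. Let $\hat u_n^h$ be the estimated reward of player $n$. Let $r_h=\max_{a\in\A}\min_{j\le h}\|a-e_j\|$, which tends to zero. By Lemma \ref{lem:relay} and uniform continuity,
\begin{equation}
\varepsilon_h=\max_n\|\hat u_n^h-u_n\|_\infty\to0.
\end{equation}
In a Lipschitz game, $\varepsilon_h=O(2^{-h}+r_h)$.

\subsection{Continuous Games}

Treat the components in topological order. For a component $C$, fix the mixed actions already selected for the outside players that influence it. The estimated rewards then define a finite game for $C$ on $\{e_1,\ldots,e_h\}$. Its set of NE is compact and non-empty, and we select its lexicographically smallest element. We call this the \emph{basic rule}.

The choice for $C$ involves only the records of its ancestors, so all players that need this choice compute the same one. The estimated rewards depend on an action only through its nearest grid point. Hence $x^h$ is a NE for the rewards $\hat u_n^h$, and $\Gap(x^h)\le2\varepsilon_h$.

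\subsection{Lipschitz Games}

We change the basic rule only on the source components. The rewards of a source $C$ define a game among its own members. Its set $E$ of NE is closed, and it is non-empty by the theorem of \citet{glicksberg1952}. The space of mixed profiles of $C$ is compact and metrizable, so it is the image of the Cantor set under a continuous map $\Pi$. One such map is fixed in advance for each size of $C$.

Let $\gamma_h=\sqrt{2^{-h}+r_h}$. Let $E_h$ be the closure of the set of mixed profiles of $C$ whose gap for the estimated rewards is at most $\gamma_h$. This set is non-empty. We select $\Pi(\theta_h)$, where $\theta_h=\min\Pi^{-1}(E_h)$.

Whatever the Lipschitz constant is, eventually $2\varepsilon_h\le\gamma_h$. Then $E\subset E_h$, and every profile in $E_h$ has a true gap of at most $2\gamma_h$. Let $\theta^*=\min\Pi^{-1}(E)$. The first fact gives $\theta_h\le\theta^*$. The second shows that every limit point of $\theta_h$ lies in $\Pi^{-1}(E)$, so it is at least $\theta^*$. Hence $\theta_h\to\theta^*$, and the selected profiles converge to $\Pi(\theta^*)\in E$. The players outside the sources still have $\Gap_n(x^h)\le2\varepsilon_h$.

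\subsection{Finite Games}

Take $h$ large enough that $\{e_1,\ldots,e_h\}=\A$. Fix player $n$ and the graph on her ancestors. Let $V$ be the cube of all collections of reward tables for these players, where each table is indexed by the actions of its owner and of her in-neighbors. The basic rule is a map $\Phi$ from $V$ to mixed profiles. It is defined by a first-order formula over the reals, so it is semialgebraic by the Tarski--Seidenberg theorem.

Let $V_0=V$, and let $V_{j+1}$ be the closure of the set of discontinuities of the restriction of $\Phi$ to $V_j$. These sets are compact and semialgebraic. We use two standard facts \citep[Chapters 3 and 4]{dries1998}. First, the domain of a semialgebraic map splits into finitely many semialgebraic cells on each of which the map is continuous. Second, $\dim(\overline Y\setminus Y)<\dim Y$ for every non-empty semialgebraic set $Y$. Every discontinuity on $V_j$ lies in $\overline Y\setminus Y$ for some cell $Y$. Hence the dimension drops at each step, and $V_j$ is eventually empty.

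Let $\hat v_h\in V$ be the estimated tables. Player $n$ finds the largest $j$ such that $V_j$ has a point within $2^{-h}$ of $\hat v_h$ in the maximum norm. She takes the lexicographically smallest such point $v_h$, and lets $x_n^h$ be her own part of $\Phi(v_h)$.

Let the true tables be $v\in V_j\setminus V_{j+1}$. We have $\|\hat v_h-v\|_\infty\le2^{-h}$, and $V_{j+1}$ is closed, so for large $h$ she finds this $j$. Then $v_h\in V_j$ and $v_h\to v$. The restriction of $\Phi$ to $V_j$ is continuous at $v$, so $\Phi(v_h)\to\Phi(v)$. Her part of $\Phi(v)$ is also her part of the NE that the basic rule selects in the whole true game, since that rule uses only her ancestors. Therefore $x^h$ converges to this NE, and $\Gap(x^h)\to0$.

\end{document}
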